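\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,parskip,natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\def\R{\mathbb{R}}
\def\Sph{\mathbb{S}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}

\title{\textbf{Sharp Validity Conditions for the Multivariate Modified Gneiting Class on Spheres Across Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The modified Gneiting class describes global space-time data through covariances of the form $f(|u|)^{-\alpha}g(\theta f(|u|))$, where $\theta$ is the geodesic distance, $u$ is the time lag, $g$ is completely monotone and $f$ is increasing and concave. The available validity results require an exponent $\alpha$ that grows with the dimension of the sphere. We prove that the class is valid if and only if $\alpha\ge2$, in every dimension. For the matrix-valued version, we obtain a condition on the collocated correlations that covers arbitrary scale parameters. It corrects the condition of Alegr\'ia, Porcu, Furrer and Mateu for large cross scales, and removes its dependence on the dimension for small ones. We also give necessary and sufficient conditions, for any number of components, under three parsimonious choices of the cross scales. The results are applied to a bivariate model for temperatures and precipitations.
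\end{abstract}

\section{Introduction}

Climate variables are recorded jointly, repeatedly, and over regions so large that the shape of the planet matters. A common description of such data is a zero mean Gaussian random field $\bm Z(\bm x,t)=(Z_1(\bm x,t),\ldots,Z_m(\bm x,t))^\top$, where $t\in\R$ is time and $\bm x$ belongs to the unit sphere $\Sph^d\subset\R^{d+1}$. Its covariance is usually written in terms of the geodesic distance $\theta(\bm x,\bm y)=\arccos(\bm x^\top\bm y)$ and the time lag. Before a parametric family can be fitted, one needs to know which parameters give a positive definite function.

Positive definite functions on spheres were characterized by \citet{Sch42}, and on spheres across time by \citet{BP17}. Reviews are given by \citet{Gne13} and \citet{PAF18}. Among the spherical relatives of the class of \citet{Gne02} is the modified Gneiting class of \citet{PBG16}, in which the spatial range shrinks as the time lag grows. \citet{APFM17} extended it to $m$ components with different scales. Their theorem has exponent $\alpha=n+2$ on spheres of dimension $d\le2n+1$, for $n=1,2,3$, and restricts the collocated correlations through a diagonal dominance condition that goes back to \citet{DPB15}.

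These constructions are mixtures of truncated powers of $\theta$. \citet{Xu18} established the positive definiteness of the relevant truncated powers in all dimensions (see also \citealp{FG26}). This opens the mixture argument to $d>7$, but the order of the truncated power, and with it $\alpha$, grows linearly in $d$. Results that do not depend on $d$ are known for a different model, in which $\theta$ is divided by the temporal function and $g$ is a generalized Stieltjes function \citep{WP19,BM20}. In Euclidean spaces, \citet{GKS10} determined the exact parameter region of the bivariate Mat\'ern model, and \citet{AGS12} and \citet{EPW22} gave sufficient conditions for more components.

In this paper we show that the smallest admissible exponent of the modified Gneiting class is $2$, on every sphere. We then find conditions on the multivariate parameters, which are necessary and sufficient in several cases. In place of truncated powers, we use the Schoenberg coefficients of the exponential covariance, whose closed form is due to \citet{AEL20}. The main technical work consists of convexity inequalities for these coefficients, viewed as functions of the scale.

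Section \ref{prelim} describes the class and the earlier result. Section \ref{results} contains our theorems, and Section \ref{example} applies them to a fitted climate model. A discussion follows in Section \ref{discussion}. The proofs are in the Appendices.

\section{Fundamentals of the Modified Gneiting Class}\label{prelim}

A mapping $\mathbf C:[0,\pi]\times\R\to\R^{m\times m}$, with symmetric values and even in its second argument, is a covariance on $\Sph^d\times\R$ when
\[
\sum_{\ell,r}\bm a_\ell^\top\mathbf C(\theta(\bm x_\ell,\bm x_r),t_\ell-t_r)\,\bm a_r\ge0
\]
for all finite systems of points $(\bm x_\ell,t_\ell)$ and vectors $\bm a_\ell\in\R^m$. We write $\mathbf A\succeq0$ for a positive semidefinite matrix. A symmetric matrix $\mathbf A$ is conditionally negative semidefinite if $\bm a^\top\mathbf A\bm a\le0$ whenever the entries of $\bm a$ add up to zero.

Throughout, $g:[0,\infty)\to[0,\infty)$ is continuous and completely monotone, and $f:[0,\infty)\to(0,\infty)$ is continuous, nondecreasing and concave. The matrices $\bm\rho=[\rho_{ij}]$ and $\bm c=[c_{ij}]$ are real and symmetric, with $\rho_{ii}=1$ and $c_{ij}>0$. For $\sigma_1,\ldots,\sigma_m>0$, the modified Gneiting model is
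\begin{equation}\label{model}
\mathrm C_{ij}(\theta,u)=\frac{\sigma_i\sigma_j\rho_{ij}}{f(|u|)^{\alpha}}\;g\!\left(\frac{\theta f(|u|)}{c_{ij}}\right),\qquad(\theta,u)\in[0,\pi]\times\R .
\end{equation}

\begin{mydef}
The triple $(\alpha,\bm\rho,\bm c)$ is \emph{$d$-admissible} if (\ref{model}) is a covariance on $\Sph^d\times\R$ for all $f$ and $g$ as above. It is \emph{$\infty$-admissible} if it is $d$-admissible for every $d$, which amounts to validity on the Hilbert sphere $\Sph^\infty$.
\end{mydef}

Allowing only strictly increasing $f$ leads to the same notion, since $f(u)$ is the limit of $f(u)+\delta u$ as $\delta\downarrow0$.

In this language, Theorem 3.1 of \citet{APFM17} asserts $d$-admissibility when
\begin{equation}\label{old}
n\in\{1,2,3\},\qquad d\le2n+1,\qquad\alpha=n+2,\qquad\sum_{j\ne i}|\rho_{ij}|\left(\frac{c_{ii}}{c_{ij}}\right)^{n+1}\le1\quad\text{for all }i .
\end{equation}
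That statement needs an additional hypothesis on the scales. For instance, (\ref{old}) holds for $m=2$, $c_{11}=c_{22}=1$, $c_{12}=2$ and $\rho_{12}=1$. With $\sigma_1=\sigma_2=f(0)=1$ and $g(t)=e^{-t}$, the field $Z_1-Z_2$ would have variance zero and spatial covariance $2e^{-\theta}-2e^{-\theta/2}$, which is impossible. It follows from Theorem \ref{main} below that the statement is correct when $c_{ij}\le\min\{c_{ii},c_{jj}\}$ for all $i,j$.

\section{Validity Conditions for Matrix-valued Covariances of Modified Gneiting Type}\label{results}

For $\alpha\ge2$, we set
\begin{equation}\label{gamma}
\gamma=\max\{2,\,8-2\alpha\}.
\end{equation}
Thus $\gamma=4$ for $\alpha=2$, and $\gamma=2$ for $\alpha\ge3$.

\subsection{The Optimal Exponent on Spheres Across Time}

Our main result is the following.

\begin{thm}\label{main}
Let $m$ and $d$ be any positive integers.
\begin{itemize}
\item[(1)] If $\alpha\ge2$ and
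\begin{equation}\label{new}
\sum_{j\ne i}|\rho_{ij}|\,\max\left\{\left(\frac{c_{ii}}{c_{ij}}\right)^{\gamma},\left(\frac{c_{ij}}{c_{ii}}\right)^{d}\right\}\le1,\qquad i=1,\ldots,m,
\end{equation}
then $(\alpha,\bm\rho,\bm c)$ is $d$-admissible.
\item[(2)] If $\alpha<2$, no triple is $d$-admissible. More precisely, for every nonconstant $f$, the mapping (\ref{model}) with $g(t)=e^{-\delta t}$ is not a covariance when $\delta>0$ is small enough.
\end{itemize}
\end{thm}

The proof is given in Appendix \ref{appB}, and relies on the material in Appendix \ref{appA}.

For $m=1$, condition (\ref{new}) is empty. Hence $f(|u|)^{-2}g(\theta f(|u|))$ is a covariance on every sphere across time, and the exponent $2$ cannot be lowered even on the circle. For $m\ge2$ and $c_{ij}\le\min\{c_{ii},c_{jj}\}$, the dimension drops out of (\ref{new}). In particular, the least restrictive case of (\ref{old}), namely $n=1$, then gives validity for all $d$ and all $\alpha\ge3$.

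As an example, let $c_S,c_T,\kappa>0$ and $0<\nu\le1$. The function
\begin{equation}\label{ex}
\mathrm C(\theta,u)=\left(1+\frac{|u|}{c_T}\right)^{-\kappa}\exp\left\{-\frac{\theta}{c_S}\left(1+\frac{|u|}{c_T}\right)^{\nu}\right\}
\end{equation}
is a covariance on $\Sph^d\times\R$ for all $c_S$ if and only if $\nu\le\kappa/2$. Here $\kappa$ governs the temporal decay and $\nu$ the space-time interaction. The exponents in (\ref{old}) give $\nu\le\kappa/3$ on $\Sph^2$ and $\nu\le\kappa/5$ on $\Sph^7$.

\subsection{Exact Conditions for Small and Large Cross Scales}

When the cross scales lie on one side of the marginal scales, diagonal dominance can be replaced by an exact condition.

\begin{thm}\label{exact}
Let $\alpha\ge2$, and let $m$ and $d$ be positive integers.
\begin{itemize}
\item[(1)] The condition $[\rho_{ij}c_{ij}^{\,d}]\succeq0$ is necessary for $d$-admissibility. It is sufficient if $c_{ij}=\max\{c_{ii},c_{jj}\}$ for all $i,j$, or if $m=2$ and $c_{12}\ge\max\{c_{11},c_{22}\}$.
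\item[(2)] The condition $[\rho_{ij}c_{ij}^{-\gamma}]\succeq0$ is necessary for $d$-admissibility when $\alpha=2$ or $\alpha\ge3$. For every $\alpha\ge2$, it is sufficient if $c_{ij}=\min\{c_{ii},c_{jj}\}$ for all $i,j$, or if $m=2$ and $c_{12}\le\min\{c_{11},c_{22}\}$.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{appC}. Taking $m=2$ and $c_{11}=c_{22}$, we see that the power $d$ in (\ref{new}) is optimal for all $\alpha\ge2$, and that the power $\gamma$ is optimal for $\alpha=2$ and for $\alpha\ge3$.

For a numerical comparison, let $c_{11}=c_{12}=c_{22}/2$. For $n=1,2,3$, condition (\ref{old}) bounds $|\rho_{12}|$ by $1/4$, $1/8$ and $1/16$. The exact bound is $1/2$ in all three cases, and in every dimension.

\subsection{Conditions for Intermediate Cross Scales}

The next result allows a cross scale strictly between the marginal scales, with no dependence on $d$. Its hypothesis on $\bm c$ is the one used by \citet{AGS12} for the Euclidean Mat\'ern model.

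\begin{thm}\label{cnd}
Let $\alpha\ge2$.
\begin{itemize}
\item[(1)] If $[c_{ij}^{-2}]$ is conditionally negative semidefinite and $[\rho_{ij}c_{ij}^{-5}]\succeq0$, then $(\alpha,\bm\rho,\bm c)$ is $\infty$-admissible.
\item[(2)] If $2c_{ij}^{-2}=c_{ii}^{-2}+c_{jj}^{-2}$ for all $i,j$, then $(\alpha,\bm\rho,\bm c)$ is $\infty$-admissible if and only if $[\rho_{ij}c_{ij}^{-5}]\succeq0$.
\item[(3)] If $(\alpha,\bm\rho,\bm c)$ is $\infty$-admissible and $\rho_{ij}\ne0$, then $2c_{ij}^{-2}\ge c_{ii}^{-2}+c_{jj}^{-2}$.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{appD}. By part (3), the cross scales in part (2) are the largest that correlated components can have on all spheres at once. Table \ref{tab} collects the bivariate cases.

\begin{table}[ht]
\centering
\caption{Necessary and sufficient conditions for $d$-admissibility when $m=2$. Here, $\lambda=c_{12}^2/(c_{11}c_{22})$.}\label{tab}
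\smallskip
\begin{tabular}{cccc}\hline\hline
Cross scale & Exponent & Dimension & Condition\\ \hline
$c_{12}\le\min\{c_{11},c_{22}\}$ & $\alpha\ge3$ & $1\le d\le\infty$ & $|\rho_{12}|\le\lambda$\\
$c_{12}\le\min\{c_{11},c_{22}\}$ & $\alpha=2$ & $1\le d\le\infty$ & $|\rho_{12}|\le\lambda^2$\\
$2c_{12}^{-2}=c_{11}^{-2}+c_{22}^{-2}$ & $\alpha\ge2$ & $d=\infty$ & $|\rho_{12}|\le\lambda^{5/2}$\\
$c_{12}\ge\max\{c_{11},c_{22}\}$ & $\alpha\ge2$ & $1\le d<\infty$ & $|\rho_{12}|\le\lambda^{-d/2}$\\ \hline
\end{tabular}
\end{table}

\section{Example: A Model for Temperatures and Precipitations}\label{example}

\citet{APFM17} fitted four covariances to temperatures and precipitations from a climate model. Their Model C, which did best in terms of mean squared prediction error, is (\ref{model}) on $\Sph^2\times\R$ with $\alpha=3$, exponential $g$, linear $f$ and $c_{12}=\max\{c_{11},c_{22}\}$. For this choice of scales, (\ref{old}) only says that $|\rho_{12}|\le1$, which does not guarantee validity. By Theorem \ref{exact}, the admissible region is
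\[
|\rho_{12}|\le\frac{\min\{c_{11},c_{22}\}}{\max\{c_{11},c_{22}\}} .
\]
The reported estimates are $\widehat c_{11}=2901$, $\widehat c_{22}=2245$ and $\widehat\rho_{12}=0.28$. The bound is about $0.77$, so the fitted model is a valid covariance. Since the region is the same for every $\alpha\ge2$, the exponent could also be estimated over $[2,\infty)$ without any further constraint.

\section{Discussion}\label{discussion}

We have shown that the modified Gneiting class needs exponent $2$ and no more, whatever the dimension of the sphere. The dimension enters our sufficient conditions only when a cross scale exceeds a marginal scale.

Our necessary conditions concern the class as a whole, so a particular pair $(f,g)$ may allow a larger parameter region. For $2<\alpha<3$ we do not claim that the power $\gamma$ is optimal. Outside the cases covered by Theorems \ref{exact} and \ref{cnd}, admissibility is still characterized by Lemma \ref{reduction}, but through infinitely many matrix inequalities.

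\appendix
\section*{Appendices}

\section{Background on Schoenberg Coefficients}\label{appA}

For finite $d$, let $\mathcal G_{k,d}$ be the orthogonal polynomial of degree $k$ for the weight $(1-y^2)^{d/2-1}$ on $[-1,1]$, normalized by $\mathcal G_{k,d}(1)=1$. Let $\mathcal G_{k,\infty}(y)=y^k$.

\begin{thm}[\citealp{BP17}]\label{BP}
Let $1\le d\le\infty$. A continuous scalar function $\mathrm C$ is a covariance on $\Sph^d\times\R$ if and only if $\mathrm C(\theta,u)=\sum_{k\ge0}\varphi_k(u)\,\mathcal G_{k,d}(\cos\theta)$, where the $\varphi_k$ are continuous positive definite functions on $\R$ with $\sum_k\varphi_k(0)<\infty$. The $\varphi_k$ are uniquely determined.
\end{thm}

For $s>0$, define $b_{k,d}(s)$ by
\[
e^{-s\theta}=\sum_{k\ge0}b_{k,d}(s)\,\mathcal G_{k,d}(\cos\theta).
\]
These coefficients are nonnegative and add up to one \citep[Theorem 7]{Gne13}. We write $\doteq$ for equality up to a positive factor that does not depend on $s$. Put
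\[
E_k(s)=1-(-1)^ke^{-\pi s},\qquad\Pi_n(s)=\prod_{j\ge0}\left(1+\frac{s^2}{(n+2j)^2}\right)\quad(n\ge1),\qquad\Pi_0=s^2\Pi_2,\qquad\Pi_\infty=1 .
\]
Closed forms for $b_{k,d}$ are known; see \citet{AEL20} for finite $d\ge2$ and \citet{Berg20} for $d=\infty$. We derive them in the form needed here.

\begin{lem}\label{coef}
We have
\begin{equation}\label{rec}
b_{0,\infty}=e^{-\pi s/2},\qquad b_{1,\infty}=se^{-\pi s/2},\qquad(k+1)(k+2)\,b_{k+2,\infty}=(s^2+k^2)\,b_{k,\infty},
\end{equation}
and, for $1\le d\le\infty$,
\begin{equation}\label{prod1}
b_{k,d}\doteq sE_k\,\Pi_{k+d+1}/\Pi_k .
\end{equation}
For finite $d$, we also have
\begin{equation}\label{prod2}
b_{k,d}\doteq sE_{k+d+1}\,b_{k,\infty}/b_{k+d+1,\infty}
\end{equation}
and
\begin{equation}\label{mix}
b_{k,d}=\sum_{j\ge0}\kappa_j\,b_{k+2j,\infty},
\end{equation}
with constants $\kappa_j=\kappa_j(k,d)\in[0,1]$. The series (\ref{mix}) may be differentiated termwise any number of times.
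\end{lem}

\begin{proof}
The function $\psi(y)=e^{-s\arccos y}$ solves $(1-y^2)\psi''-y\psi'=s^2\psi$, which gives (\ref{rec}). Since $\Pi_1=\cosh(\pi s/2)$ and $\Pi_2=\sinh(\pi s/2)/(\pi s/2)$, formula (\ref{prod1}) holds for $d=\infty$ and $k=0,1$. By (\ref{rec}), it then holds for all $k$.

Let $d$ be finite. By Rodrigues' formula and $k$ integrations by parts, the coefficient of $\mathcal G_{k,d}$ in the monomial $y^l$ vanishes unless $l=k+2j$ with $j\ge0$. In that case it is a number $\kappa_j$ which, up to positive factors depending only on $k$ and $d$, equals
\[
\frac{(k+2j)!}{(2j)!}\int_{-1}^1y^{2j}(1-y^2)^{k+d/2-1}\dd y,\qquad\text{or equivalently}\qquad\frac{(k+2j)!}{4^j\,j!\,\big(k+\frac{d+1}2\big)_j}.
\]
The coefficients of a monomial add up to one, so $\kappa_j\le1$. The power series of $\psi$ converges uniformly on $[-1,1]$, and (\ref{mix}) follows. Each $e^{\pi s/2}b_{l,\infty}(s)$ is a polynomial with nonnegative coefficients. Hence (\ref{mix}) converges locally uniformly for complex $s$, and can be differentiated termwise.

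By (\ref{rec}), $(k+2j)!\,b_{k+2j,\infty}=k!\,b_{k,\infty}\,4^j\,|(\frac{k+\mathrm is}2)_j|^2$. Gauss's summation theorem and the product formula for $|\Gamma|^2$ \citep[15.1.20 and 6.1.25]{AS65} now give
\[
b_{k,d}\doteq b_{k,\infty}\;{}_2F_1\!\left(\tfrac{k+\mathrm is}2,\tfrac{k-\mathrm is}2;k+\tfrac{d+1}2;1\right)\doteq b_{k,\infty}\left|\Gamma\!\left(\tfrac{k+d+1+\mathrm is}2\right)\right|^{-2}\doteq b_{k,\infty}\,\Pi_{k+d+1}.
\]
Using the case $d=\infty$ of (\ref{prod1}), with index $k$ or $k+d+1$, we obtain (\ref{prod1}) and (\ref{prod2}).
\end{proof}

Let $D=s\,\mathrm d/\mathrm ds$, and define
\[
W_{k,d}(s)=(\alpha-D)(\alpha+1-D)\,b_{k,d}(s)=s^{\alpha+2}\big(s^{-\alpha}b_{k,d}(s)\big)''.
\]

\begin{lem}\label{reduction}
Let $\alpha>0$ and $1\le d\le\infty$. The triple $(\alpha,\bm\rho,\bm c)$ is $d$-admissible if and only if
\begin{equation}\label{crit}
\big[\rho_{ij}W_{k,d}(s/c_{ij})\big]\succeq0\qquad\text{for all }k\ge0\text{ and }s>0 .
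\end{equation}
\end{lem}

\begin{proof}
We may take $\sigma_i=1$. By Bernstein's theorem, $g$ is a mixture of the functions $e^{-rt}$, $r\ge0$. A factor $r>0$ can be absorbed into $f$, and $r=0$ is a limiting case. So it is enough to consider $g(t)=e^{-t}$. Then
\[
\mathbf C(\theta,u)=\sum_{k\ge0}\mathbf M_k(f(|u|))\,\mathcal G_{k,d}(\cos\theta),\qquad\mathbf M_k(s)=s^{-\alpha}\big[\rho_{ij}b_{k,d}(s/c_{ij})\big].
\]
The matrix in (\ref{crit}) is $s^{\alpha+2}\mathbf M_k''(s)$, and $\mathbf M_k(s)\to0$ as $s\to\infty$.

Suppose that (\ref{crit}) holds. Each function $\bm a^\top\mathbf M_k\bm a$ is convex and vanishes at infinity, so
\[
\mathbf M_k(f(|u|))=\int_0^\infty\big(r-f(|u|)\big)_+\,\mathbf M_k''(r)\dd r .
\]
The function $u\mapsto(r-f(u))_+$ is nonnegative, nonincreasing and convex on $[0,\infty)$. By P\'olya's criterion, its even extension is positive definite. Products, mixtures and limits preserve positive definiteness, so $\mathbf C$ is a covariance.

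Conversely, assume admissibility. Fix $k$, $s>0$ and $\bm a\in\R^m$, and let $h=\bm a^\top\mathbf M_k\bm a$. Take $f(u)=s+\delta\min\{u,1\}$ with $\delta>0$. Theorem \ref{BP}, applied to $\bm a^\top\mathbf C\bm a$, shows that $h(f(|u|))$ is positive definite. It is the sum of a constant and a continuous function supported in $[-1,1]$. Away from the origin, its spectral measure therefore has a continuous density, which must be nonnegative. At frequency $2\pi$, two integrations by parts give
\[
0\le\int_0^1h(s+\delta u)\cos(2\pi u)\dd u=\frac{\delta^2}{4\pi^2}\int_0^1h''(s+\delta u)\,\big(1-\cos(2\pi u)\big)\dd u .
\]
Dividing by $\delta^2$ and letting $\delta\downarrow0$, we get $h''(s)\ge0$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

We need three lemmas about the functions $H_{k,d}(s)=s^{-2}b_{k,d}(s)$. Write $x=\pi s$ and $\eps_k=DE_k/E_k$, so that
\[
\eps_k=\frac{x}{e^x-1}\quad(k\text{ even}),\qquad\eps_k=-\frac{x}{e^x+1}\quad(k\text{ odd}),\qquad D\eps_k=\eps_k(1-x-\eps_k).
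\]
For $x\ge6$, the first four terms of the series of $e^x-1$ give $e^x-1\ge x+3x^2\ge2x(1+x)$. Therefore
\begin{equation}\label{small}
(1+x)\,\eps_k\le1/2\qquad\text{for }s\ge2 .
\end{equation}
For even $k\ge2$, let $H=H_{k,\infty}$ and $L=-H'/H$. By (\ref{rec}),
\begin{equation}\label{L}
L=\frac\pi2-\sum_n\frac{2s}{n^2+s^2},\qquad-L'=\sum_n\frac{2(n^2-s^2)}{(n^2+s^2)^2},\qquad L''=\sum_n\frac{4s(3n^2-s^2)}{(n^2+s^2)^3},
\end{equation}
where $n$ runs over $2,4,\ldots,k-2$. Moreover,
\begin{equation}\label{HL}
H''/H=L^2-L',\qquad-H'''/H=L^3-3LL'+L'' .
\end{equation}

\begin{lem}\label{three}
For all $k\ge0$ and $1\le d\le\infty$, we have $(-1)^jH_{k,d}^{(j)}\ge0$ on $(0,\infty)$ for $j=0,1,2,3$.
\end{lem}

\begin{proof}
By (\ref{mix}) it suffices to treat $H=H_{k,\infty}$. This function and its derivatives vanish at infinity, so we only need $H'''\le0$. For $k=0$, $H=s^{-2}e^{-\pi s/2}$ is completely monotone.

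Let $k\ge1$. Then $H\doteq\phi/\Pi_k$, where $\phi=E_k/s$. The function $\phi$ is completely monotone: this is clear for odd $k$, and $\phi(s)=\int_0^\pi e^{-as}\dd a$ for even $k$. Also, $1/\Pi_k(s)=\mathbb E\,e^{-s^2X}$, where $X$ is a sum of independent exponential variables with means $(k+2j)^{-2}$, $j\ge0$. Thus $H$ is a mixture of the functions $\phi(s)e^{-rs^2}$, $r>0$.

We have $-s\phi'/\phi=1-\eps_k$ and $s^2\phi''/\phi=2-(2+x)\eps_k$. With $y=2rs^2$, Leibniz's rule gives
\[
-\frac{s^3(\phi\,e^{-rs^2})'''}{\phi\,e^{-rs^2}}=-\frac{s^3\phi'''}{\phi}+y\Big\{y^2-3\eps_ky+3\big(1-(1+x)\eps_k\big)\Big\}.
\]
The first term on the right is nonnegative. If $k$ is odd, then $\eps_k<0$ and the expression in braces is positive. If $k$ is even and $s\ge2$, then by (\ref{small}) it is at least $y^2-\frac32y+\frac32>0$.

It remains to consider even $k\ge2$ and $s\le2$. Here $L\ge0$ because $\phi/\Pi_k$ is decreasing, while $L'\le0$ and $L''\ge0$ by (\ref{L}). So $H'''\le0$ by (\ref{HL}).
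\end{proof}

\begin{lem}\label{dim}
Let $d$ be finite, $k\ge0$ and $H=H_{k,d}$. The function $K=(D+d+2)H$ is nonnegative, nonincreasing and convex on $(0,\infty)$.
\end{lem}

\begin{proof}
We have $H\le s^{-2}$, and $s|H'(s)|\le2H(s/2)$ by Lemma \ref{three}. Hence $K$ vanishes at infinity, and it suffices to prove that $K''=(d+4)H''+sH'''$ is nonnegative. Put
\[
N=k+d,\qquad v=-DH/H,\qquad w=d+2-v,\qquad V=s^2H''/H=v^2+v-Dv .
\]
Then $V\ge0$ by Lemma \ref{three}. Since $s^2K''=(D+d+2)(VH)$, we have to show that
\begin{equation}\label{goal}
wV+DV\ge0,\qquad\text{where}\quad DV=(2v+1)Dv-D^2v .
\end{equation}

\emph{Step 1: formulas for $v$ and $w$.} For real $n\ge0$, let
\[
p(n)=\frac{2s^2}{s^2+n^2},\qquad q(n)=2-p(n),\qquad\text{so that}\quad Dp=p(2-p).
\]
For an integer $n$, let $Q_n=\sum_{j\ge0}q((n-2j)_+)$. This sum has finitely many nonzero terms, and it is nondecreasing in $n$. From (\ref{prod1}),
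\begin{equation}\label{v}
v=1-\eps_k+Y,\qquad Y=\sum_{j\ge0}\big\{p(k+2j)-p(N+1+2j)\big\}\ge p(k),
\end{equation}
where the inequality holds because $p$ is decreasing in $n$ and $N+1\ge k+2$. From (\ref{rec}) we get $D\log b_{n,\infty}=n-x/2-Q_{n-2}$. Together with (\ref{prod2}), this gives
\begin{equation}\label{w}
w=\eps_{N+1}+Q_{N-1}-Q_{k-2}\ge\eps_{N+1}+q(N-1).
\end{equation}
In particular $w>0$ if $N=1$. If $N\ge2$, then $w\ge2/(1+x^2/9)-xe^{-x}$, because $s^2\le x^2/9$. Set
\[
A=\tfrac12x^3e^{-x},\qquad B=\tfrac18x^4e^{-x}.
\]
The bound $x^ne^{-x}\le(n/e)^n$ shows that $A\le1$ and $B\le1$, and also that
\begin{align*}
\big(1+\tfrac19x^2\big)\big(4xe^{-x}+2A+B\big)&=\big(4x+\tfrac{13}9x^3+\tfrac18x^4+\tfrac19x^5+\tfrac1{72}x^6\big)e^{-x}\\
&\le1.48+1.95+0.59+2.34+1.61<8 .
\end{align*}
Consequently,
\begin{equation}\label{wAB}
4w\ge2A+B>0\qquad\text{for }N\ge2 .
\end{equation}

\emph{Step 2: points where $v<1/2$.} By (\ref{v}), at such a point $k$ is even, $k\ge2$ and $\eps_k>1/2$. Hence $x<2$ and $s<2/3$. Let $\widetilde H=H_{l,\infty}$ with $l\ge2$ even, and let $L=-\widetilde H'/\widetilde H$. By (\ref{HL}),
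\[
(5\widetilde H''+s\widetilde H''')/\widetilde H=L^2(5-sL)+(5-3sL)(-L')-sL''.
\]
Here $0\le sL\le x/2<1$. In (\ref{L}), the ratio of a term of $sL''$ to the corresponding positive term of $-L'$ is $2r(3-r)/(1-r^2)$, with $r=s^2/n^2\le1/9$. This ratio is less than one, so $5\widetilde H''+s\widetilde H'''\ge0$. By (\ref{mix}) and Lemma \ref{three}, $K''\ge5H''+sH'''\ge0$.

\emph{Step 3: a lower bound for $DV$.} From now on we fix a point $s$ where $v\ge1/2$. Let $T=(2v+1)D-D^2$, with the coefficient $v$ frozen at this point. At this point $DV=Tv=-Tw$, and
\[
\tau(n):=Tp(n)=-Tq(n)=p(n)\,\big(2-p(n)\big)\,\big(2v-1+2p(n)\big)\ge0 .
\]
As a function of $p\in[0,2]$, the last expression is a product of nonnegative affine functions. It is therefore log-concave, and it increases on $[0,1]$. Since $p(n)$ decreases in $n$ and equals $1$ at $n=s$, there is an $n_*\le s$ such that $\tau$ is nondecreasing on $[0,n_*]$ and nonincreasing on $[n_*,\infty)$. We distinguish three cases.
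\begin{itemize}
\item If $d$ is odd, then $Y=p(k)+p(k+2)+\cdots+p(N-1)$. So $TY\ge0$, and $DV\ge-T\eps_k$.
\item If $d$ is even and $n_*\le N$, write
\[
Y=p(k)+p(k+2)+\cdots+p(N-2)+\sum_{j\ge0}\big\{p(N+2j)-p(N+2j+1)\big\}.
\]
Again $TY\ge0$, and $DV\ge-T\eps_k$.
\item If $d$ is even and $n_*>N$, then $s>N$, and (\ref{w}) gives
\[
DV=-T\eps_{N+1}+\sum_{j\ge0}\big\{\tau((N-1-2j)_+)-\tau((k-2-2j)_+)\big\}\ge-T\eps_{N+1}.
\]
\end{itemize}
Thus $DV\ge-T\eps_l$, with $l=k$ in the first two cases and $l=N+1$ in the third. With dots denoting derivatives in $x$, we have $-T\eps_l=-2vx\dot\eps_l+x^2\ddot\eps_l$.

If $l$ is even, then $\eps_l=x/(e^x-1)$ is decreasing and convex. So $DV\ge0$, and (\ref{goal}) follows from $w>0$ and $V\ge0$.

If $l$ is odd, let $\eta=1/(e^x+1)$. Then
\begin{align*}
\dot\eps_l&=\eta\,\{x(1-\eta)-1\}\le e^{-x}(x-1)_+\le\tfrac14x^2e^{-x},\\
-\ddot\eps_l&=\eta(1-\eta)\{x(1-2\eta)-2\}\le e^{-x}(x-2)_+\le\tfrac18x^2e^{-x}.
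\end{align*}
Hence $DV\ge-Av-B$, and it remains to prove that $wV\ge Av+B$.

\emph{Step 4: the case of odd $l$.} This case arises only if (a) $k$ is odd, or (b) $k$ and $d$ are even and $s>N$. In both situations $N\ge2$. We claim that
\begin{equation}\label{claim}
V\ge v+1,\qquad\text{and}\qquad V\ge2v\quad\text{if }w\le1 .
\end{equation}
For $n<n'$ we have
\[
D\{p(n)-p(n')\}=\{p(n)-p(n')\}\{2-p(n)-p(n')\}\le2\{p(n)-p(n')\}.
\]
So $DY\le2Y$, and (\ref{v}) yields
\[
V\ge v^2-v+2-\eps_k(1+x+\eps_k).
\]
Note also that $w\le1$ means $v\ge d+1$.

In situation (a), $-x<\eps_k<0$, so $V\ge v^2-v+2$. This is always at least $v+1$, and it is at least $2v$ when $v\ge2$.

In situation (b), $s>2$, so (\ref{small}) gives $V\ge v^2-v+1$. By (\ref{w}), $w\le Q_{N-1}-Q_{k-3}$. This difference is a sum of $d/2+1$ terms $q(n)$ with $n<s$, each at most $1$. Hence $v\ge d/2+1\ge2$, and $V\ge v+1$. If $w\le1$, then $v\ge3$, and $V\ge2v$. This proves (\ref{claim}).

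Finally, if $w\ge1$, then $wV\ge v+1\ge Av+B$. If $w\le1$, then $v\ge2$, and (\ref{wAB}) gives $wV\ge2wv\ge Av+Bv/2\ge Av+B$.
\end{proof}

\begin{lem}\label{mono}
Let $\alpha\ge2$, let $d$ be finite and let $W=W_{k,d}$. Then $W\ge0$, the function $s^{-\gamma}W(s)$ is nonincreasing, and the function $s^dW(s)$ is nondecreasing.
\end{lem}

\begin{proof}
Let $\beta=\alpha-2\ge0$ and $h_j=(-s)^jH_{k,d}^{(j)}$. By Lemma \ref{three}, $h_0,\ldots,h_3\ge0$. We have
\begin{equation}\label{WH}
W=s^2(\beta-D)(\beta+1-D)H_{k,d}=s^2\big\{\beta(\beta+1)h_0+2\beta h_1+h_2\big\}\ge0 .
\end{equation}
Put $\gamma_0=\gamma-2=\max\{0,2-2\beta\}$. Since $Dh_j=jh_j-h_{j+1}$,
\[
(\gamma-D)W=s^2\big\{\gamma_0\beta(\beta+1)h_0+\beta(\beta+2\gamma_0-1)h_1+(2\beta+\gamma_0-2)h_2+h_3\big\}.
\]
All four coefficients are nonnegative, so $s^{-\gamma}W$ is nonincreasing. By Lemma \ref{dim},
\[
(D+d)W=s^2\big\{\beta(\beta+1)K-2\beta sK'+s^2K''\big\}\ge0,
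\]
so $s^dW$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) By Lemma \ref{mono},
\[
0\le W_{k,d}(s/c_{ij})\le\max\big\{(c_{ii}/c_{ij})^\gamma,(c_{ij}/c_{ii})^d\big\}\,W_{k,d}(s/c_{ii}).
\]
Under (\ref{new}), the symmetric matrix in (\ref{crit}) is thus diagonally dominant, with nonnegative diagonal. It is positive semidefinite, and Lemma \ref{reduction} applies.

(2) Let $\bm x_1,\ldots,\bm x_4$ be consecutive, equally spaced points on a great circle. If (\ref{model}) is the covariance of a field $\bm Z$, then the process $\sum_{l=1}^4(-1)^lZ_1(\bm x_l,t)$ has covariance
\[
R_\delta(u)=4\sigma_1^2f(|u|)^{-\alpha}\left\{1-\exp\left(-\frac{\pi\delta f(|u|)}{2c_{11}}\right)\right\}^2 .
\]
Choose $u>0$ with $f(u)>f(0)$. As $\delta\downarrow0$, the ratio $R_\delta(u)/R_\delta(0)$ tends to $\{f(u)/f(0)\}^{2-\alpha}>1$. For small $\delta$, this contradicts the Cauchy--Schwarz inequality.
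\end{proof}

\section{Proof of Theorem \ref{exact}}\label{appC}

We begin with necessity. By (\ref{rec}) and (\ref{prod2}), $b_{0,d}$ is the product of $E_{d+1}$ and a rational function that is asymptotic to $as^{-d}$ at infinity, for some $a>0$. Hence
\[
s^dW_{0,d}(s)\longrightarrow a(\alpha+d)(\alpha+d+1)>0\qquad\text{as }s\to\infty .
\]
Multiplying (\ref{crit}) by $s^d$ and passing to the limit gives $[\rho_{ij}c_{ij}^{\,d}]\succeq0$.

Next, $H=H_{2,d}\doteq e^{-\pi s/2}\,\Pi_{d+3}$ is an entire function, with $H(0)>0$ and $H''(0)>0$. By (\ref{WH}), as $s\downarrow0$,
\[
s^{-2}W_{2,d}(s)\longrightarrow(\alpha-2)(\alpha-1)H(0)\quad(\alpha>2),\qquad s^{-4}W_{2,d}(s)\longrightarrow H''(0)\quad(\alpha=2).
\]
So $s^{-\gamma}W_{2,d}(s)$ has a positive limit when $\alpha=2$ or $\alpha\ge3$, and (\ref{crit}) gives $[\rho_{ij}c_{ij}^{-\gamma}]\succeq0$.

For sufficiency, let $\mu=d$ in part (1) and $\mu=-\gamma$ in part (2). Fix $k$ and $s$, and put $\omega_{ij}=(s/c_{ij})^\mu W_{k,d}(s/c_{ij})$. The matrix in (\ref{crit}) is $s^{-\mu}$ times the Hadamard product of $[\rho_{ij}c_{ij}^\mu]$ and $[\omega_{ij}]$. By Lemma \ref{mono} and the hypothesis on the scales, either $\omega_{ij}=\min\{\omega_{ii},\omega_{jj}\}\ge0$ for all $i,j$, or $m=2$ and $0\le\omega_{12}\le\min\{\omega_{11},\omega_{22}\}$. In the first case $[\omega_{ij}]$ is a covariance matrix of Brownian motion, and in the second it is diagonally dominant. Thus $[\omega_{ij}]\succeq0$, and the Schur product theorem yields (\ref{crit}). \qed

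\section{Proof of Theorem \ref{cnd}}\label{appD}

Let $\mathcal M$ be the class of functions on $(0,\infty)$ that are completely monotone in the variable $s^2$. These are the finite-valued functions $\int_{[0,\infty)}e^{-rs^2}\nu(\mathrm dr)$ with $\nu$ a nonnegative measure. The class is closed under sums and products. It contains every function that is completely monotone in $s$, because for $a>0$
\[
e^{-as}=\int_0^\infty e^{-rs^2}\ell_a(r)\dd r,\qquad\ell_a(r)=\frac{a}{2\sqrt\pi}\,r^{-3/2}e^{-a^2/(4r)}.
\]

\begin{lem}\label{five}
For $\alpha\ge2$ and $k\ge0$, the function $s^{-5}W_{k,\infty}(s)$ belongs to $\mathcal M$.
\end{lem}

\begin{proof}
Let $H=H_{k,\infty}$ and $\beta=\alpha-2$. As in (\ref{WH}),
\[
s^{-5}W_{k,\infty}=\beta(\beta+1)s^{-3}H+2\beta s^{-2}(-H')+s^{-1}H''.
\]
It suffices to show that $-H'\in\mathcal M$. Indeed, differentiation with respect to $s^2$ then gives $s^{-1}H''\in\mathcal M$. It also gives $H\in\mathcal M$, since $H\ge0$ and $-\mathrm dH/\mathrm d(s^2)=-H'/(2s)\in\mathcal M$.

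For $k=0$, the function $-H'$ is completely monotone. For $k\ge1$, with $\phi=E_k/s$,
\[
-H'\doteq\frac{-\phi'+2S-2(-1)^ke^{-\pi s}S}{\Pi_k},\qquad S=\sum_{j\ge0}\frac1{s^2+(k+2j)^2}.
\]
The functions $1/\Pi_k$, $S$, $-\phi'$ and $e^{-\pi s}$ belong to $\mathcal M$. This settles the case of odd $k$.

For even $k\ge2$, it is enough to prove that $-\phi'-2e^{-\pi s}S\in\mathcal M$, and we compare the densities of the representing measures. Since $-\phi'=\int_0^\pi ae^{-as}\dd a$, and $\ell_a\ge(a/\pi)\ell_\pi$ for $a\le\pi$, the density of $-\phi'$ is at least $(\pi^2/3)\,\ell_\pi$. On the other hand,
\[
(\log\ell_\pi)'(r)=\frac{\pi^2}{4r^2}-\frac3{2r}\ge-\frac9{4\pi^2}>-1,
\]
so $\ell_\pi(r-y)\le e^y\ell_\pi(r)$ for $0\le y<r$. For $n\ge2$, the density of $e^{-\pi s}/(s^2+n^2)$ is therefore
\[
\int_0^re^{-n^2y}\,\ell_\pi(r-y)\dd y\le\frac{\ell_\pi(r)}{n^2-1}.
\]
The sum of $1/(n^2-1)$ over even $n\ge2$ is $1/2$. Hence the density of $2e^{-\pi s}S$ is at most $\ell_\pi$, which is less than $(\pi^2/3)\,\ell_\pi$.
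\end{proof}

\begin{proof}[Proof of Theorem \ref{cnd}]
By Lemma \ref{five}, there are nonnegative measures $\nu_k$ such that
\[
\rho_{ij}W_{k,\infty}(s/c_{ij})=s^5\rho_{ij}c_{ij}^{-5}\int\exp\big(-rs^2c_{ij}^{-2}\big)\,\nu_k(\mathrm dr).
\]
If $[c_{ij}^{-2}]$ is conditionally negative semidefinite, then $[\exp(-rs^2c_{ij}^{-2})]\succeq0$ \citep[Theorem 3.2.2]{BCR84}. The Schur product theorem and Lemma \ref{reduction} give part (1). They also give sufficiency in part (2), where the quadratic form of $[c_{ij}^{-2}]$ vanishes on vectors with zero sum.

Now assume $\infty$-admissibility. As $k\to\infty$, we have $\sum_j(k+2j)^{-2}\sim1/(2k)$ and $\sum_j(k+2j)^{-4}=O(k^{-3})$. Hence $\Pi_k(\sqrt{2k}\,z)\to e^{z^2}$ locally uniformly for complex $z$. By (\ref{prod1}), suitable positive multiples of $b_{k,\infty}(\sqrt{2k}\,z)$ converge to $ze^{-z^2}$ locally uniformly on $\operatorname{Re}z>0$, and so do their derivatives to those of the limit. The operator $D$ is invariant under rescaling, so (\ref{crit}) implies
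\[
\big[\rho_{ij}U(z/c_{ij})\big]\succeq0\quad\text{for all }z>0,\qquad U(z)=(\alpha-D)(\alpha+1-D)\big(ze^{-z^2}\big).
\]
We have $U(z)\sim4z^5e^{-z^2}$ as $z\to\infty$. Letting $z\to\infty$ in the inequality $\rho_{ij}^2U(z/c_{ij})^2\le U(z/c_{ii})U(z/c_{jj})$ gives part (3).

Under the hypothesis of part (2), multiply the $i$th row and the $i$th column of $[\rho_{ij}U(z/c_{ij})]$ by $\frac12z^{-5/2}\exp\{z^2/(2c_{ii}^2)\}$, for each $i$. The resulting matrices are positive semidefinite, and they converge to $[\rho_{ij}c_{ij}^{-5}]$ as $z\to\infty$. This proves necessity in part (2).
\end{proof}

\end{document}
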